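# Sparse Optimal Augmentations of Networks and Symmetric Submodular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Nagamochi and Ibaraki showed that an edge-connectivity augmentation can minimize its total weight and the number $p$ of vertices it touches at the same time. We ask how many distinct edges such an augmentation needs. With real weights, $p+O(\sqrt p)$ edges suffice for networks, and $p+O(p/\log p)$ edges suffice for all symmetric submodular systems. Both second-order terms are best possible up to constant factors, the latter already for hypergraphs. For networks with integer weights and integer target $k\ge2$, we obtain integer augmentations with $p+O(\sqrt p)$ edges if $k$ is even, which is again best possible. If $k$ is odd, we obtain $3p/2+O(\sqrt p)$ edges, and the coefficient $3/2$ cannot be lowered.

## 1 Introduction

Let $V$ be a set of $n\ge2$ vertices. A *cut* is a set $X$ with $\emptyset\ne X\subsetneq V$. Two sets $X,Y$ *intersect* if $X\cap Y$, $X-Y$ and $Y-X$ are all nonempty. Throughout, $f:2^V\to\Re_+$ is symmetric and fully submodular, with $f(\emptyset)=0$. Such a function is posi-modular:
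$$f(X)+f(Y)\ge f(X-Y)+f(Y-X).$$

Let $x$ assign nonnegative weights to the pairs of vertices. The *edges* of $x$ are the pairs of positive weight, and $x$ *touches* their ends. We write $d_x(X)$ for the weight of the pairs separated by $X$, $x[X]$ for the weight of the pairs inside $X$, and $\deg_x(v)=d_x(\{v\})$. We call $f$ a *network function* if $f=d_c$ for some such weighting $c$. Cut functions of hypergraphs are further examples of $f$.

Given $k>0$, an *augmentation* is an $x$ with $f(X)+d_x(X)\ge k$ for all cuts $X$. Its degree vector lies in
$$Q(f,k)=\{t\in\Re_+^V\mid f(X)+t(X)\ge k\text{ for all cuts }X\},$$
where $t(X)=\sum_{v\in X}t(v)$. The following converse rests on Lovász's splitting theorem.

**Lemma 1** [3, 8, 14] *Let $f=d_c$ and $t\in Q(f,k)$. Suppose that $c$, $t$ and $k\ge2$ are integral and that $t(V)$ is even. Then there is an integer augmentation $x$ with $\deg_x\le t$.* □

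Nagamochi and Ibaraki [16] proved that a laminar family of inequalities describes $Q(f,k)$, which is $-P_-(f-k)$ in their notation. They deduced that one augmentation minimizes both the weight and the number of touched vertices. This leaves open how many links have to be reinforced.

**Problem 1:** Suppose that an augmentation of minimum weight touches $p$ vertices. Determine the number of edges needed, in the worst case, by an augmentation of the same weight on these vertices.

Work on augmentation has concentrated on running time, which is now almost linear for polynomially bounded weights [4]. Linear bounds on the number of edges are familiar from splitting algorithms [8, 9]. For real weights, the usual uncrossing count for basic solutions, as in [7], gives $2p-3$. We know of no earlier bound with leading coefficient below 2.

In this paper we prove the following bounds. All implied constants are absolute.

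| system | weights | always sufficient | sometimes necessary |
|---|---|---|---|
| network | real | $p+O(\sqrt p)$ | $p+\Omega(\sqrt p)$ |
| symmetric submodular, or hypergraph | real | $p+O(p/\log p)$ | $p+\Omega(p/\log p)$ |
| network, $k$ even | integer | $p+O(\sqrt p)$ | $p+\Omega(\sqrt p)$ |
| network, $k\ge3$ odd | integer | $3p/2+O(\sqrt p)$ | $3p/2$ |

The upper bounds increase neither the weight nor the set of touched vertices. They therefore apply to the doubly optimal augmentations of [16]. In the first three lower bounds, $k$ grows with the instance.

Section 2 proves the upper bounds by splitting off long paths. Section 3 proves the lower bounds, mainly by constructing systems in which such paths are restricted.

## 2 Upper Bounds

### 2.1 Splitting and contraction

Fix $t\in Q(f,k)$. A vertex with $t(v)>0$ is a *terminal*. Let $T$ be the set of terminals and let $p=|T|$. The *slack* of a cut is $\sigma(X)=f(X)+t(X)-k\ge0$, and the cut is *tight* if its slack is 0. For intersecting cuts, posi-modularity gives
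$$\sigma(X)+\sigma(Y)\ge\sigma(X-Y)+\sigma(Y-X)+2t(X\cap Y).\tag{1}$$
Let $\rho(u,v)$ be the least slack of a cut containing $u$ and $v$, or $\infty$ if there is no such cut.

The vector $t$ is minimal in $Q(f,k)$ exactly when every terminal lies in a tight cut. In that case we call $(V,f,t)$ a *state*. A *solution* of the state is an augmentation with degree vector $t$. The *excess* of the state is the least number of edges in a solution, minus $p$.

A weighting $x$ is *admissible* if $\deg_x\le t$ and $2x[X]\le\sigma(X)$ for all cuts $X$. *Splitting* $x$ produces the state $(V,f+d_x,t-\deg_x)$, whose slack function is $\sigma(X)-2x[X]$. A terminal is *exhausted* if its value of $t$ drops to 0. The *cost* of the splitting is the number of edges of $x$ minus the number of exhausted terminals. The old excess is at most the cost plus the new excess.

Our second operation is the contraction of a tight cut, which goes back to Mader [15]. It has cost 0 by the next lemma. Both operations preserve network functions.

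**Lemma 2** *Contracting a tight cut $X$ that contains a terminal produces a state. The old excess is at most the new excess.*

**Proof:** The contracted vertex is a tight singleton. If a terminal outside $X$ lies in a tight cut $Y$ that intersects $X$, then $Y-X$ is tight by (1). Hence we obtain a state.

Take a solution of the new state with $a$ edges at the contracted vertex, and suppose that $X$ contains $q$ terminals. Distribute these edges among the $q$ terminals by a basic solution of a transportation problem, so that each terminal $v$ receives degree $t(v)$. This uses at most $a+q-1$ edges. The number of edges thus grows by at most $q-1$, and the number of terminals grows by exactly $q-1$.

Let $x$ be the result and put $F=f+d_x$. Then $F(Y)\ge k$ for every cut $Y$ that contains or avoids $X$. Since $x[X]=0$, we have $F(Y)=f(Y)+t(Y)\ge k$ for nonempty $Y\subseteq X$, and $F(X)=k$. Any other cut $Y$ intersects $X$, and then
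$$F(Y)\ge F(Y-X)+F(X-Y)-F(X)\ge k.\qquad\square$$

The existence assertion in the next lemma is well known (cf. [2, 8]).

**Lemma 3** *Every state has a solution, and its excess is at most $p$.*

**Proof:** If $p=0$, take $x=0$. The case $p=1$ cannot occur, since the complement of a tight cut containing the terminal would have negative slack.

For $p\ge2$, take terminals $u,v$ and split $\min\{t(u),t(v),\rho(u,v)/2\}$ on $uv$. Either a terminal is exhausted, or $u$ and $v$ now lie in a tight cut, which we contract. Thus $p$ decreases at cost at most 1, and induction applies. □

A cut of small slack with many terminals gives a much better rate.

**Lemma 4** *Let $\tau>0$, and let $U$ be a set of at least four terminals with $t(u)\ge\tau$ for $u\in U$. If $U$ lies in a cut $X$ with $\sigma(X)<2\tau$, then $p$ can be reduced by at least $|U|-3$ at cost at most 2.*

**Proof:** If some pair in $U$ has $\rho\ge\tau$, split $\tau/2$ on it and delete the pair from $U$. Afterwards $\sigma(X)<\tau$. So, whether or not this happens, every pair in the remaining set $U'$ lies in a cut of slack less than $\tau$.

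Fix $v\in U'$. By (1), the cuts that contain $v$ and have slack less than $\tau$ form a chain. Take the smallest member that contains $U'$, and choose $u\in U'-v$ lying in no smaller member. Every member containing $u$ then contains $U'$.

Split $\rho(u,v)/2<\tau/2$ on $uv$. A cut containing $U'$ becomes tight. Contracting it reduces $p$ by at least $|U'|-1$. □

### 2.2 Networks

In this subsection $f$ is a network function. The next lemma extends the three-set inequality used in proofs of Lovász's theorem. See [11, 12] for related bounds on the cuts that obstruct a splitting.

**Lemma 5** *Let $X_1,\dots,X_m$, where $m\ge2$, be cuts with a common vertex. If each has a vertex belonging to none of the others, then $\sum_i\sigma(X_i)\ge(m-2)k$.*

**Proof:** Put $Y_i=X_i-\bigcup_{j\ne i}X_j$. For $3\le j\le m$, let $Z_j$ consist of the vertices in at least $j$ of the $X_i$. These $2m-2$ sets are cuts. We claim that
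$$\sum_i f(X_i)\ge\sum_i f(Y_i)+\sum_{j\ge3}f(Z_j).$$
For an edge of the network, let $I$ and $J$ be the sets of indices of the $X_i$ containing its two ends. The edge is counted $|I\triangle J|$ times on the left. If $I$ and $J$ are both singletons, it is counted equally often on the right. Otherwise it is counted at most $\bigl||I|-|J|\bigr|$ times on the right. This proves the claim.

The same inequality clearly holds with $t$ in place of $f$. Adding the two gives $\sum_i(\sigma(X_i)+k)\ge(2m-2)k$. □

**Lemma 6** *Let $K\ge1$ be an integer. Let $v$ be a terminal, and let $0<r\le t(v)$ with $2r\le15k/16$. Let $U$ be a set of at least $32(K+5)$ other terminals, each with $t(u)\ge r$. Then either $r$ can be split on $vu$ for some $u\in U$, or $p$ can be reduced by at least $K$ at cost at most 2.*

**Proof:** If the first alternative fails, then $U$ is covered by cuts that contain $v$ and have slack less than $2r$. Take a minimal subcover, with $m$ members. Lemma 5 gives $15m/16\ge m-2$, so $m\le32$. Some member therefore contains at least $K+5$ terminals of $U$. Apply Lemma 4 with $\tau=r$. □

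We also use the multiflow theorem of Lovász and Cherkassky. Its version for real weights follows from the integer version by scaling and compactness.

**Lemma 7** [6, 13] *For a network function $f$ and a set $T\subseteq V$ with $|T|\ge2$, there is a weighting $h$ of the pairs of $T$ such that $d_h(X\cap T)\le f(X)$ for all $X\subseteq V$, and*
$$\deg_h(v)=\min\{f(X)\mid X\cap T=\{v\}\}\quad\text{for all }v\in T.\qquad\square$$

Here $h(uv)$ is the amount of flow between $u$ and $v$ in a maximum multiflow.

Call a terminal *small* if $t(v)<k/4$, *medium* if $k/4\le t(v)\le7k/8$, and *large* otherwise. Our algorithm is as follows. Steps A, B and C are described after it.

**Algorithm SPARSE**
Input: A state with a network function and $p_0$ terminals.
Output: A solution with $p_0+O(\sqrt{p_0})$ edges.

1. $K:=\lceil\sqrt{p_0}\rceil$; $M:=33(K+5)$;
2. Contract tight cuts until every terminal is a tight singleton;
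3. **while** $p>M$, and either some terminal is small or more than $40M$ are medium, **do**
4. &emsp;**if** some terminal is small **then** Step A **else** Step B;
5. **if** $p>M$ **then** Step C;
6. Finish by Lemma 3, and undo all contractions by Lemma 2.

After line 2, splittings and contractions keep every terminal a tight singleton.

**Step A.** Take a terminal $v$ with least $t(v)$. Apply Lemma 6 with $r=t(v)$ and $U=T-v$. Either $v$ is exhausted at cost at most 0, or $p$ drops by at least $K$ at cost at most 2.

**Step B.** Put $\varepsilon=k/32$. Twenty intervals of length $\varepsilon$ cover $[k/4,7k/8]$, so there are $2M+1$ medium terminals whose values of $t$ lie in one such interval. Let $v_0$ be their median and put $\theta=t(v_0)$. Let $U^-$ and $U^+$ be the lower $M$ and the upper $M$ of them. Put $r_0=\theta/2$.

For $i=0,\dots,K$, apply Lemma 6 to $v_i$ and $r_i$. As $U$, use the unused terminals of $U^+$ if $r_i\ge\theta/2$, and those of $U^-$ otherwise. If the second alternative of the lemma occurs, carry it out and end the step. Otherwise split $r_i$ on $v_iv_{i+1}$ for a suitable $v_{i+1}\in U$, and let $r_{i+1}$ be the remaining value of $t$ at $v_{i+1}$.

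With $t$ denoting the values at the start of the step,
$$r_{i+1}-\theta/2=(t(v_{i+1})-\theta)-(r_i-\theta/2).\tag{2}$$
The two terms in parentheses are both nonnegative or both nonpositive. Hence $|r_i-\theta/2|\le\varepsilon$ for all $i$. It follows that $0<r_i\le\theta-\varepsilon$ and $2r_i\le15k/16$. Also $|U|\ge M-K\ge32(K+5)$, so Lemma 6 always applies.

For $i\ge1$, the splitting on $v_iv_{i+1}$ exhausts $v_i$. Step B therefore reduces $p$ by at least $K$ at cost at most 3.

At most $p_0/K\le K$ iterations of the loop reduce $p$ by $K$ or more, and the other iterations have cost at most 0. The whole loop thus costs at most $3K$.

**Step C.** Now no terminal is small, and at most $40M$ are medium. For a large terminal $v$, put $w(v)=f(\{v\})=k-t(v)$, so that $0\le w(v)<k/8$. Take $h$ from Lemma 7. Every $X$ with $X\cap T=\{v\}$ satisfies $f(X)\ge k-t(v)$, and hence $\deg_h(v)=w(v)$.

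Order the large terminals by nondecreasing $w$. Colour them greedily with six colours, from last to first, so that
$$\text{the $h$-weight from $v$ to later terminals of its colour is at most }w(v)/6.\tag{3}$$
A *group* consists of the terminals of one colour with $w=0$, or of those of one colour with $w\in[2^j,2^{j+1})$ for some integer $j$. We partition the large terminals into monochromatic sequences, each listed in the chosen order.

- *Type 1.* Each group with $w=0$, and each group with more than $K$ members, forms a sequence.
- *Type 2.* Fix a colour, a parity of $j$, and an index $i\le K$. The $i$th members of the corresponding remaining groups form a sequence.

The number $R$ of sequences is at most $13K+6$.

For a sequence $v_1,\dots,v_m$, define $y_0,\dots,y_m$ by
$$y_{i-1}+y_i=w(v_i),$$
starting with $y_0=w(v_1)/2$ for type 1 and $y_0=0$ for type 2.

For type 1, we have $y_{i+1}-y_{i-1}=w(v_{i+1})-w(v_i)\ge0$, so $y_i\ge w(v_1)/2\ge w(v_i)/4$. For type 2, we have $w(v_{i+1})\ge2w(v_i)$, so induction gives $w(v_i)/2\le y_i\le w(v_i)$. In both cases,
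$$0\le y_i<k/8\quad(i\ge0),\qquad y_i\ge w(v_i)/6\quad(i\ge1).\tag{4}$$

In every sequence put $x(v_iv_{i+1})=k/2-y_i$ for $1\le i<m$. Then $\deg_x\le t$, with equality at the interior vertices of the sequences.

To prove admissibility, take a cut $X$ with $x[X]>0$ and put $A=X\cap T$. We need $f(X)+t(A)-2x[A]\ge k$. Divide the large terminals of $A$ into maximal intervals of the sequences. An interval $v_i,\dots,v_j$ contributes $k-y_{i-1}-y_j>3k/4$ to $t(A)-2x[A]$. A medium terminal contributes at least $k/4$. So the inequality holds unless $A$ is a single interval. In that case (3) and (4) give
$$f(X)\ge d_h(A)=w(A)-2h[A]\ge w(A)-2\sum_{l=i}^{j-1}y_l=y_{i-1}+y_j,\tag{5}$$
which is what we need.

Step C splits $x$. This costs at most $R$ and leaves at most $2R+40M$ terminals. By Lemma 3, the total cost of SPARSE is at most $3K+3R+40M=O(\sqrt{p_0})$.

Given any augmentation $x^*$, we may run SPARSE on a minimal vector $t\le\deg_{x^*}$ of $Q(f,k)$. This proves the following.

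**Theorem 1** *Let $f$ be a network function, and let $x^*$ be an augmentation touching $p$ vertices. There is a real-weighted augmentation $x$ with $\deg_x\le\deg_{x^*}$ and at most $p+O(\sqrt p)$ edges.* □

### 2.3 Symmetric submodular systems

The proofs of Lemmas 5 and 7 depend on the network. For general $f$ we use only (1) to find a path, and the path is of logarithmic length.

**Theorem 2** *Let $f$ be symmetric and fully submodular, and let $x^*$ be an augmentation touching $p\ge2$ vertices. There is a real-weighted augmentation $x$ with $\deg_x\le\deg_{x^*}$ and at most $p+O(p/\log p)$ edges.*

**Proof:** Consider a state with $p\ge2^{42}$ terminals, and put $L=\lfloor(\log_2p)/6\rfloor\ge7$. We show that $p$ can be reduced at a cost of at most $1/(L-3)$ per terminal removed.

*Choosing layers.* We use a one-dimensional analogue of the positive fraction Erdős–Szekeres theorem [1]. The *range* of a set of terminals is the difference between its largest and smallest values of $t$.

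Sort the terminals by $t$ and form four consecutive blocks $B_1,\dots,B_4$ of equal size, discarding at most three terminals. If the range of $B_2$ is at most that of $B_3$, set aside $B_4$ as an *upper layer* and continue inside $B_2$. Otherwise set aside $B_1$ as a *lower layer* and continue inside $B_3$. In either case, the distance in $t$ from the layer to the retained block is at least the range of that block.

After $2L$ rounds, there are $L$ layers of the same kind, each of size at least $\lfloor p/16^L\rfloor\ge4^L$. Number them $U_1,\dots,U_L$ in increasing order of $t$. For every choice of $v_i\in U_i$, the gaps $\delta_i=t(v_{i+1})-t(v_i)$ are nonnegative and form a monotone sequence.

*Choosing a transversal.* For a nonempty set $A$ of at most $L$ terminals, let $\mu(A)$ be the least slack of a cut that contains $A$ and has at most $L^2$ terminals. Fix $J\subseteq\{1,\dots,L\}$ with $|J|\ge2$, let $j=\max J$, and fix $v\in U_j$. Call a transversal $A$ of the layers indexed by $J-j$ *bad* if
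$$\mu(A+v)<\mu(A)+t(v).$$
Let $X_A$ be a cut attaining $\mu(A+v)$.

If $A$ and $B$ are both bad, then $X_A\cap B\ne\emptyset$ or $X_B\cap A\ne\emptyset$. Otherwise $A\subseteq X_A-X_B$ and $B\subseteq X_B-X_A$, and (1) gives
$$\mu(A+v)+\mu(B+v)\ge\mu(A)+\mu(B)+2t(v),$$
a contradiction. (Compare [10, Lemma 4.5].)

Let $q$ be the probability that a uniformly random transversal is bad. A random transversal meets a fixed $X_A$ with probability at most $L^2/4^L$. Taking two independent transversals gives $q^2\le2qL^2/4^L$, so $q\le2L^2/4^L$.

There are at most $2^L$ sets $J$, and $2^L\cdot2L^2/4^L<1$. Hence some choice of $v_1,\dots,v_L$ is bad for no $J$. Adding elements in increasing order of index, we obtain
$$\mu(A)\ge t(A)-t(v_i)\tag{6}$$
for every nonempty $A\subseteq\{v_1,\dots,v_L\}$ with least index $i$.

*Choosing weights.* There are $g_1,\dots,g_L\ge0$ with $g_i+g_{i+1}=\delta_i$. Indeed, if the gaps are nondecreasing, start with $g_1=0$; induction gives $0\le g_i\le\delta_i$ for $i<L$. If they are nonincreasing, start with $g_L=0$ and work backwards.

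Put $r_i=(t(v_i)+g_i)/2$. Then
$$0<r_1\le\dots\le r_L,\qquad r_{i-1}+r_i=t(v_i)\quad(2\le i\le L).$$
Set $x(v_iv_{i+1})=r_i$ for $2\le i<L$, so that $\deg_x\le t$. If $A\subseteq\{v_2,\dots,v_L\}$ has least index $i$ and greatest index $j$, then
$$t(A)-2x[A]\ge r_{i-1}+r_j\ge t(v_i).$$
By (6), every cut $X$ with at most $L^2$ terminals therefore satisfies $2x[X]\le\sigma(X)$.

Split $\lambda x$, where $\lambda\in[0,1]$ is as large as admissibility permits. If $\lambda=1$, then $L-3$ terminals are exhausted at cost 1. If $\lambda<1$, then no terminal is exhausted and a cut with more than $L^2$ terminals becomes tight. Contracting it reduces $p$ by at least $L^2$, at total cost at most $L-2$. Both outcomes achieve the claimed rate.

Now start from a minimal $t\le\deg_{x^*}$ with $p_0$ terminals. Repeat the reduction while $p\ge\max\{\sqrt{p_0},2^{42}\}$, and finish by Lemma 3. The total cost is $O(p_0/\log p_0)$. □

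### 2.4 Integer weights

Let $f=d_c$, where $c$ and $k\ge2$ are integral. Slacks of integer vectors are integers, so a minimal integer vector of $Q(f,k)$ is also minimal among real vectors. We write $\chi_u$ for the unit vector at $u$.

**Lemma 8** *Let $k$ be even, and let $t$ be a minimal integer vector of $Q(f,k)$ with $p$ terminals. If $t(V)$ is even, put $\hat t=t$. Otherwise put $\hat t=t+\chi_u$, where $u$ is any vertex of a tight cut that contains a terminal. There is an integer augmentation with degree vector $\hat t$ and at most $p+O(\sqrt p)$ edges.*

**Proof:** Call a cut *critical* if its slack is at most 1. We run SPARSE on $\hat t$, splitting only integer amounts and contracting critical cuts. The sum of the current vector stays even.

In line 2 we contract the cuts that would be contracted for $t$, beginning with the given cut containing $u$ if $t(V)$ is odd. These are critical for $\hat t$. From then on every terminal is a critical singleton. Initially at most one terminal is not tight. We check each ingredient of the algorithm.

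*Lemma 2.* Solutions still lift through the contraction of a critical cut $X$, and the transportation problem has an integer basic solution. The only new case is a cut $Y$ that intersects $X$ and has $F(Y)\le k-1$.

Here $X\cup Y\ne V$, since otherwise $V-Y\subseteq X$ and $F(Y)\ge k$. So $X\cap Y$, $X-Y$, $Y-X$ and $X\cup Y$ all have $F\ge k$, whereas $F(X)+F(Y)\le2k$. Submodularity and posi-modularity force $F(X\cap Y)=F(X-Y)=k$ and $F(X)=k+1$. In an integer network, however,
$$F(X)\equiv F(X\cap Y)+F(X-Y)\pmod 2.$$
This is impossible for even $k$.

*Lemma 3.* Use $\lfloor\rho(u,v)/2\rfloor$ in place of $\rho(u,v)/2$. A lone terminal $v$ would have $t(v)\ge2$, and hence $f(V-v)\le k-1$. So $p=1$ is still impossible.

*Lemma 4.* Let $|U|\ge6$ and let $\tau$ be an integer. If $\tau=1$, contract $X$. Otherwise, while a remaining pair has $\rho\ge\tau$, split $\lfloor\tau/2\rfloor$ on it and delete it from $U$. Each splitting lowers $\sigma(X)$ by at least $\tau-1$. After two of them $\sigma(X)\le1<\tau$, so there are at most two. Finish as before, splitting $\lfloor\rho(u,v)/2\rfloor$. This reduces $p$ by at least $|U|-5$ at cost at most 3.

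*Lemma 6.* The cost becomes at most 3. As slacks are integers, the hypothesis $2r-1\le15k/16$ suffices.

*Steps A and B.* Step A is unchanged. In Step B take $r_0=\lfloor\theta/2\rfloor$. Then (2) gives $|r_i-\theta/2|\le\max\{\varepsilon,1/2\}$, and so $2r_i-1\le15k/16$.

If $\varepsilon\ge1/2$, the other hypotheses of Lemma 6 hold as before. If $\varepsilon<1/2$, all the chosen terminals have value $\theta$, and $0\le r_i\le\theta$. A step with $r_i=0$ adds no edge and is always possible. The loop costs at most $4K$ and performs at most $K$ contractions.

*Step C.* At most $K+1$ terminals are not tight. They have $t(v)\ge k/4$, and we treat them as medium.

For type 1 take $y_0=\lfloor w(v_1)/2\rfloor$. If $w(v_1)\ge2$, then $y_i\ge w(v_1)/3\ge w(v_i)/6$, so (4) holds. It also holds if $w(v_1)=0$.

In a type 1 sequence with $w=1$, the $y_i$ alternate between 0 and 1, and only (5) needs a new argument. For an interval $A$ with $|A|\ge2$, (3) gives $d_h(A)\ge|A|-(|A|-1)/3>1$. Since $f$ is integral, $f(X)\ge2\ge y_{i-1}+y_j$. □

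For odd $k$ we first augment to $k-1$. The argument follows the idea of successive augmentation of Cheng and Jordán [5].

**Theorem 3** *Let $f=d_c$ with $c$ and $k\ge2$ integral, and let $x^*$ be an integer augmentation touching $p$ vertices. There is an integer augmentation of no larger weight, touching only vertices touched by $x^*$, with at most $p+O(\sqrt p)$ edges if $k$ is even and at most $3p/2+O(\sqrt p)$ edges if $k$ is odd.*

**Proof:** Take a minimal integer vector $t\le\deg_{x^*}$ of $Q(f,k)$. The weight of $x^*$ is at least $\lceil t(V)/2\rceil$. For even $k$, apply Lemma 8, choosing $u$ to be a terminal.

Let $k$ be odd, and let $t'\le t$ be a minimal integer vector of $Q(f,k-1)$. Every terminal of $t$ lies in a cut $X$ with $f(X)+t(X)=k$, and there $t'(X)\ge t(X)-1$. Thus $t-t'$ is a 0–1 vector.

Call a cut $X$ *$t'$-tight* if $f(X)+t'(X)=k-1$. Such a cut has $t(X)>t'(X)$. If $t'(V)$ is even, put $t''=t'$; references to $u$ below are then vacuous. Otherwise take a $t'$-tight cut containing a terminal of $t'$, choose $u$ in it with $t(u)>t'(u)$, and put $t''=t'+\chi_u$.

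Lemma 8 gives an integer augmentation $x'$ for target $k-1$, with degrees $t''$ and at most $p+O(\sqrt p)$ edges. Put $F=f+d_{x'}$. A $t'$-tight cut $X$ satisfies $k-1\le F(X)\le k-2x'[X]$, so $x'[X]=0$. If moreover $u\notin X$, then $F(X)=k-1$.

We claim that $t-t''\in Q(F,k)$. Let $Z$ be an inclusionwise minimal cut with $F(Z)=k-1$. It suffices to show that $x'[Z]=0$, because then $f(Z)+t''(Z)=k-1<f(Z)+t(Z)$.

Suppose that $x'$ has an edge $vv'$ inside $Z$. One of its ends lies in a $t'$-tight cut $X$ avoiding $u$, for the following reasons.

- If $v=u$, any $t'$-tight cut containing $v'$ will do, since it contains no edge of $x'$. The case $v'=u$ is symmetric.
- Otherwise $v$ and $v'$ lie in $t'$-tight cuts, neither of which contains both. By (1) we can take these cuts disjoint, and then one of them avoids $u$.

Now $F(X)=k-1$, and $X$ contains exactly one of $v,v'$. Either $X\subsetneq Z$, or $X$ intersects $Z$ and posi-modularity gives $F(Z-X)=k-1$. Both contradict the minimality of $Z$. This proves the claim.

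If $t-t''$ has odd sum, add one unit at a terminal of $t$. Lemma 1, applied to $F$, gives a further integer augmentation of weight at most $\lceil(t(V)-t''(V))/2\rceil\le\lceil p/2\rceil$. It has at most $\lceil p/2\rceil$ edges. Together with $x'$ it has weight at most $\lceil t(V)/2\rceil$, as required. □

## 3 Lower Bounds

### 3.1 Threads in an optimal augmentation

When $k$ is large, an optimal augmentation with few edges consists mostly of paths. The weights along these paths are strongly constrained.

**Lemma 9** *Let $n\ge3$, $k>2\max_Xf(X)$ and $z\in V$. Put $w(v)=f(\{v\})$. Every minimum-weight augmentation has degrees $k-w(v)$, and has $n+e$ edges for some $e\ge0$. Moreover, $V$ can be partitioned into a set $D\ni z$ with $|D|\le2e+1$ and at most $3e+1$ sequences, called threads. Each thread $v_1,\dots,v_m$ has numbers $y_0,\dots,y_m\ge0$ such that*
$$y_{i-1}+y_i=w(v_i),\qquad y_{i-1}+y_j\le f(\{v_i,\dots,v_j\})\quad(1\le i\le j\le m).\tag{7}$$

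**Proof:** The vector $t=k-w$ is the least element of $Q(f,k)$. By Lemma 3, the minimum-weight augmentations are exactly its solutions. Let $x$ be one of them. For every pair,
$$2x(uv)\le\sigma(\{u,v\})=k+f(\{u,v\})-w(u)-w(v)\le k.$$
Since $t(v)>k/2$, every vertex has at least two neighbours in the graph formed by the edges of $x$. This graph is connected, because $f<k$.

Let $D$ consist of $z$ and the vertices with at least three neighbours. Then $|D|\le2e+1$. The components left after deleting $D$ are paths, which we take as threads. Each has two edges to $D$, and exactly $2e+2|D|$ edge ends lie in $D$. So there are at most $e+|D|\le3e+1$ threads.

Write the weights of the $m+1$ successive edges incident with a thread as $k/2-y_0,\dots,k/2-y_m$. The degree equations and the cut conditions for intervals give (7). □

### 3.2 Networks

**Theorem 4** *For every $n\ge5$, there are an integer-weighted network on $n$ vertices and an even $k$ such that every minimum-weight augmentation touches all vertices and has at least*
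$$n+\frac{\lfloor\sqrt{n-1}\rfloor-5}{14}$$
*edges. This holds both among real and among integer augmentations.*

**Proof:** Put $s=\lfloor\sqrt{n-1}\rfloor$, and partition $V-z$ into blocks $1,\dots,s$ of sizes $n_j\ge s$. Make block $j$ a clique with edge weight $C_j=2^{n+1}\varepsilon_j$, and join its $i$th vertex to $z$ with weight $2^i\varepsilon_j$. Here $\varepsilon_1=1$, and $\varepsilon_{j+1}$ is an integer larger than all degrees in blocks $1,\dots,j$. Choose an even $k>2\max_Xf(X)$.

The vector $k-w$ has even sum. By Lemma 1, the real and integer optima therefore agree, and we may apply Lemma 9 to either kind of optimal augmentation.

The $i$th vertex of block $j$ has $w=(n_j-1)C_j+2^i\varepsilon_j$. A nonempty signed sum of distinct numbers $2^i$ with $1\le i\le n_j$ is nonzero and even, and has absolute value below $2^n$. Consequently, every nonempty signed sum of $w$ over distinct vertices of block $j$ has absolute value at least $2\varepsilon_j$.

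Divide a thread into *runs*, which are maximal intervals within one block. We make two observations about a run $v_i,\dots,v_l$ in block $j$.

*It cannot have lower blocks on both sides.* Otherwise $y_{i-1}\le w(v_{i-1})<\varepsilon_j$, and likewise $y_l<\varepsilon_j$. But the alternating sum of $w$ over the run equals $y_{i-1}\pm y_l$, which then has absolute value below $2\varepsilon_j$.

*If it has a lower block on one side, it has at most two vertices.* Suppose that $v_{i-1}$ is in a lower block and that $l\ge i+2$. Then
$$y_{i+1}=w(v_{i+1})-w(v_i)+y_{i-1}<(2^n+1)\varepsilon_j<C_j.$$
On the other hand, (7) for $\{v_{i+1},v_{i+2}\}$ reads
$$y_i+y_{i+2}\le w(v_{i+1})+w(v_{i+2})-2C_j,$$
which says that $y_{i+1}\ge C_j$. This is a contradiction.

By the first observation, the block numbers of the runs in a thread decrease and then increase. By the second, every block except the lowest on the thread contributes at most four vertices to it.

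Let $R$ be the number of threads. If $R<s$, some block is the lowest on no thread, and its size gives $s\le|D|+4R$. This inequality also holds if $R\ge s$. Hence $s\le14e+5$. □

For odd $k$, parity alone forces more edges.

**Theorem 5** *Let $k\ge3$ be odd and $n\ge4$ be even. Every minimum-weight integer augmentation of the edgeless network on $n$ vertices has at least $3n/2$ edges.*

**Proof:** By Lemma 1, such an augmentation $x$ has all degrees equal to $k$. The cut $\{u,v\}$ gives $2k-2x(uv)\ge k$, so $x(uv)\le(k-1)/2$. Every vertex therefore has at least three neighbours. □

### 3.3 Hypergraphs

**Theorem 6** *For every $n\ge3$, there are a hypergraph cut function on $n$ vertices and a target $k$ such that every minimum-weight real augmentation touches all vertices and has at least*
$$n+\frac{n}{12\lceil\log_2n\rceil+6}-\frac13$$
*edges.*

**Proof:** Put $b=\lceil\log_2n\rceil$. Assign to the vertices distinct numbers $a(v)$ of the form $\sum_{j<b}\beta_j4^j$ with $\beta_j\in\{0,1\}$. List them as $a_1<\dots<a_n$, and put $a_0=0$. For each $j$, give the hyperedge $\{v\mid a(v)\ge a_j\}$ weight $a_j-a_{j-1}$.

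Let $z$ be the vertex with the largest value of $a$. The cut function then satisfies
$$f(X)=\max_{v\in X}a(v)\qquad(\emptyset\ne X\subseteq V-z).$$
Choose $k>2\max_Xf(X)$ and apply Lemma 9. We bound the length of a thread, writing $w_i=w(v_i)=a(v_i)$.

For three consecutive vertices, (7) gives
$$w_{i-1}-w_i+w_{i+1}=y_{i-2}+y_{i+1}\le\max\{w_{i-1},w_i,w_{i+1}\}.$$
This fails if $w_i$ is the smallest of the three. So $w$ first increases and then decreases along a thread.

Consider a monotone part, numbered so that $w_1<\dots<w_m$. Put $g_i=y_i-y_{i-1}$ and $\delta_i=w_{i+1}-w_i=g_i+g_{i+1}$. For $i<m$, (7) gives $y_{i-1}+y_{i+1}\le w_{i+1}=y_i+y_{i+1}$, so $g_i\ge0$. Therefore
$$\delta_{i-1}+\delta_{i+1}-\delta_i=g_{i-1}+g_{i+2}\ge0\qquad(2\le i\le m-3).\tag{8}$$

Let $\ell_i$ be the highest base-4 position in which $w_i$ and $w_{i+1}$ differ. Then $\frac23\,4^{\ell_i}<\delta_i<\frac43\,4^{\ell_i}$. Also $\ell_i\ne\ell_{i+1}$, since otherwise that digit of $w_{i+1}$ would be both 1 and 0.

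If $\ell_i$ exceeded both $\ell_{i-1}$ and $\ell_{i+1}$, we would have $\delta_{i-1}+\delta_{i+1}<\frac23\,4^{\ell_i}<\delta_i$. By (8), this does not happen for $2\le i\le m-3$. Thus $\ell_1,\dots,\ell_{m-2}$ strictly decreases and then strictly increases, within $\{0,\dots,b-1\}$. Hence $m\le2b+1$.

Every thread thus has at most $4b+1$ vertices. It follows that
$$n\le(2e+1)+(3e+1)(4b+1)\le(3e+1)(4b+2),$$
which is the stated bound. □

## 4 Conclusion

With real weights, an optimal augmentation touching $p$ vertices needs $p+\Theta(\sqrt p)$ edges in the worst case for networks, and $p+\Theta(p/\log p)$ edges for symmetric submodular systems. The laminar description of [16] determines the weight and the least number of touched vertices, but it does not show this difference. In both Theorem 4 and Theorem 6, the polyhedron $Q(f,k)$ is simply a translated orthant.

For integer networks and $k\ge2$, the worst-case leading term is $p$ when $k$ is even and $3p/2$ when $k$ is odd. We have not determined the second-order term for odd $k$, nor treated integer augmentations of general symmetric submodular systems.
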